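# A Short Convergence Proof for the Partial PPa S-ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shen, Zuo and Yu proved that their partial PPa S-ADMM (P3SADMM) converges for grouped multi-block separable convex optimization with linear constraints. We give a shorter proof of this theorem on its whole parameter range. As in the original proof, each coefficient block has full column rank and the Lagrangian has a saddle point. A shift of the multiplier merges the two dual updates into one. A single use of monotonicity then shows that the residual of one sweep of the method is cocoercive. The upper bound on the extension stepsize turns out to be the smaller eigenvalue of a $2\times2$ matrix, and convergence follows in a few lines.

**Keywords:** Separable convex optimization, Multiple blocks, Symmetric ADMM, Cocoercivity, Krasnosel'skii–Mann iteration.

## 1 Introduction

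This paper concerns the problem

$$
\min\Big\{\sum_{i=1}^p f_i(x_i)+\sum_{j=1}^q g_j(y_j)\ \Big|\ \sum_{i=1}^pA_ix_i+\sum_{j=1}^qB_jy_j=c,\ \ x_i\in\mathcal X_i,\ y_j\in\mathcal Y_j\Big\},\tag{1.1}
$$

with $p,q\ge1$ and $c\in\mathbb R^n$. The $f_i,g_j$ are real-valued convex functions on Euclidean spaces, the sets $\mathcal X_i,\mathcal Y_j$ are nonempty, closed and convex, and every $A_i$ and $B_j$ has full column rank. Write $x=(x_1,\dots,x_p)$, $y=(y_1,\dots,y_q)$, $\mathcal A=(A_1,\dots,A_p)$ and $\mathcal B=(B_1,\dots,B_q)$. The Lagrangian and, for $\beta>0$, the augmented Lagrangian are

$$
L(x,y,\lambda)=\sum_i f_i(x_i)+\sum_j g_j(y_j)-\langle\lambda,\mathcal Ax+\mathcal By-c\rangle,\qquad
\mathcal L_\beta=L+\frac\beta2\|\mathcal Ax+\mathcal By-c\|^2 .
$$

The alternating direction method of multipliers (ADMM) [2, 3] minimizes $\mathcal L_\beta$ in $x$, then in $y$, and then updates $\lambda$. Its symmetric version [4] updates $\lambda$ after each minimization, with stepsizes $\tau$ and $s$. Since the direct extension of ADMM to three blocks can diverge [5], He and Yuan [6] kept two groups of blocks, treated the blocks of each group in parallel, and added proximal terms. Bai et al. [7] combined this design with the two dual stepsizes. Shen, Zhang and Zhang [8] removed the proximal terms from the second group, at the price of an extension step and the restriction $q\le3$.

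The P3SADMM of Shen, Zuo and Yu [1] lifts this restriction by using two dual updates. Its global convergence, [1, Theorem 3.2], is the result we reprove. The proof in [1], the only one known to us, follows the prediction–correction framework of He and Yuan (see [9]). It rewrites the method as a variational inequality for an auxiliary sequence and forms four block matrices $Q$, $M$, $H=QM^{-1}$ and $G=Q^T+Q-\alpha M^THM$. Positive definiteness of $H$ and $G$ is then checked through two congruences, a determinant of order $q+1$, and three cases of a quadratic inequality in the extension stepsize $\alpha$.

We instead use the shifted multiplier $\lambda-\tau\beta\mathcal By$ from the start, and we leave $\alpha$ out of the main estimate. If $T$ denotes one sweep of the method before the extension step, we show that

$$
\langle w-w',Rw-Rw'\rangle_H\ \ge\ \frac{\alpha_*}{2}\,\|Rw-Rw'\|_H^2,\qquad R=I-T,\tag{1.2}
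$$

under the conditions of [1] on $\tau$, $s$ and the proximal parameter. Here $\alpha_*$ is exactly the upper bound imposed on $\alpha$ in [1]. If $L$ has a saddle point, convergence for $0<\alpha<\alpha_*$ follows at once. The matrices $Q,M,G$ are never formed, and there are no cases to discuss.

Several ingredients come from earlier work. The norm in (1.2) is the $H$-norm of [1], written as a sum of three squares. Our shift is the substitution behind the congruence that [7] and [1] use to check $H\succ0$. Pairing optimality conditions by monotonicity and bounding a cross term by Cauchy–Schwarz is the method of Deng, Lai, Peng and Yin [10] for Jacobian ADMM. The fixed-point view of ADMM is classical [11]; see Xue [12] for a treatment in general metrics. The last step is the standard Krasnosel'skii–Mann argument [13, Chapter 5], which we write out. Our contribution is the direct derivation of (1.2), with $\alpha_*$ identified as an eigenvalue.

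Section 2 fixes notation and records one elementary bound. Section 3 states the algorithm and proves its convergence. Section 4 concludes.

## 2 Preliminaries

For a symmetric matrix $C$ we write $\|u\|_C^2=\langle u,Cu\rangle$. Let $f(x)=\sum_if_i(x_i)$ on $\prod_i\mathcal X_i$ and $f=+\infty$ elsewhere, and define $g$ in the same way. A point $w=(x,y,\lambda)$ is a saddle point of $L$ over these sets if and only if

$$
\mathcal A^T\lambda\in\partial f(x),\qquad \mathcal B^T\lambda\in\partial g(y),\qquad \mathcal Ax+\mathcal By=c.\tag{2.1}
$$

In that case $(x,y)$ solves (1.1). We denote the set of saddle points by $\Omega^*$.

We use two textbook facts about a closed proper convex function $h$. First, $\partial h$ is monotone. Second, if $\phi$ is a strongly convex quadratic, then $h+\phi$ has a unique minimizer $u$, characterized by $-\nabla\phi(u)\in\partial h(u)$.

For real parameters $\sigma$ and $\tau$, set

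$$
P=(1+\sigma)\operatorname{diag}(A_i^TA_i)-\mathcal A^T\mathcal A,\qquad
S=\operatorname{diag}(B_j^TB_j)-\tau\mathcal B^T\mathcal B,\qquad \kappa=1-\tau q .
$$

**Lemma 2.1** *If $\sigma>p-1$ and $\kappa>0$, then $P$ and $S$ are positive definite, and $\|\mathcal By\|^2\le\frac q\kappa\|y\|_S^2$ for all $y$.*

**Proof** By Cauchy–Schwarz, $\|\mathcal Ax\|^2\le p\sum_i\|A_ix_i\|^2$ and $\|\mathcal By\|^2\le q\sum_j\|B_jy_j\|^2$. Hence

$$
\|x\|_P^2\ge(1+\sigma-p)\sum_i\|A_ix_i\|^2,\qquad
\|y\|_S^2=\sum_j\|B_jy_j\|^2-\tau\|\mathcal By\|^2\ge\frac\kappa q\|\mathcal By\|^2 .
$$

Full column rank gives $P\succ0$. If $\|y\|_S^2=0$, then $\mathcal By=0$, so every $B_jy_j=0$ and $y=0$. □

## 3 The partial PPa S-ADMM

### 3.1 Algorithm

**Algorithm: P3SADMM [1].** Given $w=(x,y,\lambda)$, define $Tw=\bar w=(\bar x,\bar y,\bar\lambda)$ by

$$
\begin{cases}
\bar x_i=\arg\min\limits_{u\in\mathcal X_i}\ \mathcal L_\beta(x_1,\dots,x_{i-1},u,x_{i+1},\dots,x_p,y,\lambda)+\frac{\sigma\beta}2\|A_i(u-x_i)\|^2,& i=1,\dots,p,\\[1mm]
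\hat\lambda=\lambda-\tau\beta(\mathcal A\bar x+\mathcal By-c),\\[1mm]
\bar y_j=\arg\min\limits_{v\in\mathcal Y_j}\ \mathcal L_\beta(\bar x,y_1,\dots,y_{j-1},v,y_{j+1},\dots,y_q,\hat\lambda),& j=1,\dots,q,\\[1mm]
\bar\lambda=\hat\lambda-s\beta(\mathcal A\bar x+\mathcal B\bar y-c).
\end{cases}\tag{3.1}
$$

Put $R=I-T$ and, from any starting point $w^0$, iterate

$$
w^{k+1}=w^k-\alpha Rw^k.\tag{3.2}
$$

The parameters satisfy

$$
\sigma>p-1,\qquad \rho:=\tau+s>0,\qquad |\tau+1|<\frac2{\sqrt q},\tag{3.3}
$$

$$
0<\alpha<\alpha_*:=1+\frac{\kappa-\sqrt{\kappa\rho\,[\kappa\rho-2\kappa+q(1-\tau)^2]+\kappa^2}}{\kappa\rho}.\tag{3.4}
$$

These are the conditions of [1]. By full column rank each subproblem is strongly convex, so $T$ is well defined on the whole space.

**Remark 3.1** (The stepsize bound is an eigenvalue.) By (3.3),

$$4\kappa-q(1-\tau)^2=4-q(1+\tau)^2>0.$$

Thus $\kappa>0$, Lemma 2.1 applies, and the matrix

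$$
N=\begin{pmatrix}2&-\gamma\\-\gamma&2/\rho\end{pmatrix},\qquad \gamma=|1-\tau|\sqrt{\frac q{\kappa\rho}},
$$

is positive definite. The radicand in (3.4) equals $\kappa^2\rho^2[(1-1/\rho)^2+\gamma^2]$, so

$$
\alpha_*=1+\frac1\rho-\sqrt{\Big(1-\frac1\rho\Big)^2+\gamma^2}=\lambda_{\min}(N)>0 .\tag{3.5}
$$

**Remark 3.2** (Normalization.) Dividing the objective and the multiplier by $\beta$ turns (3.1) into the same scheme with $\beta=1$, and maps saddle points to saddle points. We therefore take $\beta=1$ from now on.

### 3.2 Convergence analysis

We assume (3.3) throughout. With the shifted multiplier $\mu=\lambda-\tau\mathcal By$, define

$$
\langle w,w'\rangle_H=\langle x,Px'\rangle+\langle y,Sy'\rangle+\frac1\rho\langle\mu,\mu'\rangle .
$$

This is an inner product by Lemma 2.1. For a pair $w,\bar w$ we write $\Delta w=w-\bar w=(\Delta x,\Delta y,\Delta\lambda)$ and

$$
\Delta\mu=\Delta\lambda-\tau\mathcal B\Delta y,\qquad r=\mathcal A\bar x+\mathcal B\bar y-c,\qquad \xi=\lambda-r-\mathcal B\Delta y .
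$$

**Lemma 3.1** *We have $\bar w=Tw$ if and only if*

$$
\mathcal A^T\xi+P\Delta x\in\partial f(\bar x),\qquad
\mathcal B^T(\xi-\tau r)+S\Delta y\in\partial g(\bar y),\qquad
\Delta\mu=\rho r.\tag{3.6}
$$

*In particular, $Rw=0$ if and only if $w\in\Omega^*$.*

**Proof** Note that $\mathcal A\bar x+\mathcal By-c=r+\mathcal B\Delta y$. The negative gradients of the quadratic parts of the subproblems, at $\bar x_i$ and at $\bar y_j$, are therefore

$$
A_i^T(\xi-\mathcal A\Delta x)+(1+\sigma)A_i^TA_i\Delta x_i
\qquad\text{and}\qquad
B_j^T(\xi-\tau r-\tau\mathcal B\Delta y)+B_j^TB_j\Delta y_j .
$$

Stacking them shows that the two inclusions in (3.6) are the optimality conditions of the subproblems. The two dual updates add up to $\Delta\lambda=\tau(r+\mathcal B\Delta y)+sr$, which is $\Delta\mu=\rho r$. Finally, for $\bar w=w$ the system (3.6) reduces to (2.1). □

**Lemma 3.2** *Inequality (1.2) holds for all $w,w'$. In particular, $R$ is Lipschitz continuous.*

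**Proof** Write (3.6) at each of the two points. Within this proof, let each of $w,\bar w,\Delta w,\mu,\Delta\mu,r,\xi$ denote the *difference* of its two values. The linear relations among them persist with $c$ replaced by $0$, and the claim becomes $\langle w,\Delta w\rangle_H\ge\frac{\alpha_*}2\|\Delta w\|_H^2$.

Monotonicity of $\partial f$ and $\partial g$, together with $r=\mathcal A\bar x+\mathcal B\bar y$, gives

$$
\begin{aligned}
0&\le\langle\bar x,\mathcal A^T\xi+P\Delta x\rangle+\langle\bar y,\mathcal B^T(\xi-\tau r)+S\Delta y\rangle\\
&=\langle\bar x,P\Delta x\rangle+\langle\bar y,S\Delta y\rangle+\langle\xi-\tau\mathcal B\bar y,\,r\rangle .
\end{aligned}
$$

Substitute $\bar x=x-\Delta x$, $\bar y=y-\Delta y$ and $\xi-\tau\mathcal B\bar y=\mu-r-(1-\tau)\mathcal B\Delta y$. Since $\langle\mu,r\rangle=\frac1\rho\langle\mu,\Delta\mu\rangle$, we obtain

$$
\langle w,\Delta w\rangle_H\ \ge\ \|\Delta x\|_P^2+\|\Delta y\|_S^2+\|r\|^2+(1-\tau)\langle\mathcal B\Delta y,r\rangle.\tag{3.7}
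$$

Let $a=(\|\Delta x\|_P^2+\|\Delta y\|_S^2)^{1/2}$ and $b=\sqrt\rho\,\|r\|$, so that $\|\Delta w\|_H^2=a^2+b^2$. By Lemma 2.1, the last term of (3.7) is at least $-\gamma ab$. Hence, by (3.5),

$$
\langle w,\Delta w\rangle_H\ \ge\ a^2-\gamma ab+\frac{b^2}\rho
=\frac12\,(a,b)\,N\,(a,b)^T\ \ge\ \frac{\alpha_*}2(a^2+b^2).
$$

This is (1.2). By Cauchy–Schwarz, $R$ is then $(2/\alpha_*)$-Lipschitz in the $H$-norm. □

**Theorem 3.1** *For $\alpha>0$ and every $w^*\in\Omega^*$, the iterates (3.2) satisfy*

$$
\|w^{k+1}-w^*\|_H^2\le\|w^k-w^*\|_H^2-\alpha(\alpha_*-\alpha)\|Rw^k\|_H^2.\tag{3.8}
$$

**Proof** Expand the square $\|(w^k-w^*)-\alpha Rw^k\|_H^2$ and apply Lemma 3.2, using $Rw^*=0$. □

**Theorem 3.2** *Suppose that the blocks $A_i,B_j$ have full column rank, that $\Omega^*\neq\emptyset$, and that (3.3) and (3.4) hold. For any $\beta>0$ and any $w^0$, the sequence $\{w^k\}$ generated by the P3SADMM converges to a point of $\Omega^*$. In particular, $(x^k,y^k)$ converges to a solution of (1.1).*

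**Proof** By Remark 3.2 we may take $\beta=1$. By (3.8), $\{w^k\}$ is bounded and $Rw^k\to0$. Let $w^\infty$ be a cluster point. Since $R$ is continuous, $Rw^\infty=0$, so $w^\infty\in\Omega^*$ by Lemma 3.1. Now (3.8) with $w^*=w^\infty$ shows that $\|w^k-w^\infty\|_H$ is nonincreasing. It tends to $0$ along a subsequence, and hence along the whole sequence. □

The proof is complete. The following remarks are not needed for it.

**Remark 3.3** (The saddle point assumption.) In [1], solutions of (1.1) are identified with saddle points, and the proof uses a point $w^*\in\Omega^*$. This assumption cannot be dropped: if $\{w^k\}$ converges, then $Rw^k\to0$, so the limit lies in $\Omega^*$. A primal solution alone does not suffice. For example, minimize the second coordinate of $x\in\mathbb R^2$ subject to $x-y=0$, with $x$ in the unit disc and $y\in\{1\}\times\mathbb R$. The point $x=y=(1,0)$ is optimal, but (2.1) would force the second coordinate of $\lambda$ to be both $1$ and $0$.

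**Remark 3.4** (The contraction inequality of [1].) Using (3.7) in the proof of Theorem 3.1, without estimating its last term, gives exactly [1, Theorem 3.1]. Indeed, in the notation of [1], let $z=w^k-\tilde w^k=(\Delta x,\Delta y,r+\mathcal B\Delta y)$. The right side of (3.7) is then $z^TQz$, and $\|z\|_G^2=2z^TQz-\alpha\|\Delta w\|_H^2$.

**Remark 3.5** (A rate.) Under the assumptions of Theorem 3.2, inequality (1.2) makes $I-\alpha R$ nonexpansive in the $H$-norm, so $\|Rw^k\|_H$ is nonincreasing. Summing (3.8) gives

$$
\|w^k-Tw^k\|_H^2\le\frac{\|w^0-w^*\|_H^2}{\alpha(\alpha_*-\alpha)(k+1)} .
$$

## 4 Conclusions

We have reproved the convergence theorem of Shen, Zuo and Yu, with the same parameter range and under the assumptions used in their proof. After the multiplier is shifted, the analysis reduces to one monotonicity inequality and one $2\times2$ matrix $N$. The condition on $\tau$ makes $N$ positive definite, and the bound on $\alpha$ is its smaller eigenvalue. We make no claim that this range is necessary for convergence.

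## References

[1] Y. Shen, Y. Zuo and A. Yu. A partial PPa S-ADMM for multi-block for separable convex optimization with linear constraints. Preprint, Optimization Online. Statement numbers and comparisons refer to this preprint. Journal version: A partially proximal S-ADMM for separable convex optimization with linear constraints. Appl. Numer. Math., 160:65–83, 2021.

[2] D. Gabay and B. Mercier. A dual algorithm for the solution of nonlinear variational problems via finite element approximation. Comput. Math. Appl., 2:17–40, 1976.

[3] R. Glowinski and A. Marrocco. Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires. RAIRO, R-2:41–76, 1975.

[4] B. He, F. Ma and X. Yuan. Convergence study on the symmetric version of ADMM with larger step sizes. SIAM J. Imaging Sci., 9:1467–1501, 2016.

[5] C. Chen, B. He, Y. Ye and X. Yuan. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. Math. Program., 155:57–79, 2016.

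[6] B. He and X. Yuan. Block-wise alternating direction method of multipliers for multiple-block convex programming and beyond. SMAI J. Comput. Math., 1:145–174, 2015.

[7] J. Bai, J. Li, F. Xu and H. Zhang. Generalized symmetric ADMM for separable convex optimization. Comput. Optim. Appl., 70:129–170, 2018. arXiv:1812.03769.

[8] Y. Shen, X. Zhang and X. Zhang. A partial PPA block-wise ADMM for multi-block linearly constrained separable convex optimization. Optimization, 2020. DOI: 10.1080/02331934.2020.1728756.

[9] B. He and X. Yuan. On construction of splitting contraction algorithms in a prediction-correction framework for separable convex optimization. arXiv:2204.11522, 2022.

[10] W. Deng, M.-J. Lai, Z. Peng and W. Yin. Parallel multi-block ADMM with $o(1/k)$ convergence. J. Sci. Comput., 71:712–736, 2017. arXiv:1312.3040.

[11] J. Eckstein and D. P. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. Math. Program., 55:293–318, 1992.

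[12] F. Xue. On the metric resolvent: nonexpansiveness, convergence rates and applications. arXiv:2108.06502, 2021.

[13] H. H. Bauschke and P. L. Combettes. Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed. Springer, 2017.
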